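\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\inp}{\overset{\p}{\longrightarrow}}
\newcommand{\inlaw}{\overset{\text{law}}{\longrightarrow}}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{A short proof of the AR$(1)$ characterization of multivariate stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a direct proof of Voutilainen's theorem that multivariate strictly stationary sequences are characterized by an AR$(1)$ type equation with a unique stationary increment noise. Both implications are read from one finite telescoping sum, without self-similar processes or the Lamperti transform. The same argument applies in continuous time. We also give short proofs of consistency and of the limit theorem for the associated Riccati estimator, by reducing the error bound to a scalar quadratic equation.
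\end{abstract}

\section{Introduction}

A stationary process is often modeled as the response of a stable linear system to a noise. If the noise may have an arbitrary dependence structure, then a first order system already produces every stationary process.

In discrete time, the system is
\begin{equation*}
X_t-e^{-H}X_{t-1}=G_t-G_{t-1},\quad t\in\mathbb{Z},
\end{equation*}
where $G$ has stationary increments. For univariate processes, the characterization of stationarity by this equation was sketched by Viitasaari \cite{Vii} and proved in detail in \cite{VVI17}. The multivariate theorem, which is our subject, is due to Voutilainen \cite[Theorem 2.4]{Vou20}. It was later extended to random fields in \cite{VVI23} and \cite{Vou24}. In continuous time, the corresponding system is the Langevin equation. Its stationary solutions under stationary increment noise were studied in \cite{BB}, and the characterization was obtained in \cite{Vii} and \cite{VVITT}.

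All the proofs of the characterization that we know of construct the noise through Lamperti's correspondence \cite{Lam}. One transforms $X$ into a self-similar process, builds $G$ from the weighted increments of that process, and transforms back. In \cite{Vou20}, the converse and the uniqueness of $G$ are then derived from an infinite series for $X$. We instead take the equation as the definition of $G$. This settles existence and uniqueness of a candidate before any probability is used, and one finite identity gives both implications.

The identity itself is the classical iteration of an AR$(1)$ equation (see e.g. \cite[Section 3.1]{BD}). Together with a passage to the limit in finite sums, it is used for sufficiency in \cite{Vou20}. In \cite[Theorem 2.30]{VVI23} it is also used to check the convergence condition on the noise, once the noise has been obtained by the Lamperti transform. Our contribution is to show that the identity carries the whole proof.

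Under square integrability, \cite{Vou20} estimates the parameter from a continuous time algebraic Riccati equation (CARE), and refers to the analysis in \cite{VVITT} for the asymptotic properties of the estimator. We prove these properties directly as well. In place of the perturbation theory of CAREs (see e.g. \cite{Sun}), we test the equation on a generalized eigenvector. Comparing positive definite matrices by their generalized eigenvalues is a familiar idea, which underlies the Thompson metric approach to Riccati equations \cite{GQ}. The linearization that follows it is standard.

Subsection \ref{sec:disc} states the characterization and the estimation results of \cite{Vou20}, and Subsection \ref{sec:cont} states the continuous time characterization. All proofs are given in Section \ref{sec:proofs}.

\section{Main results}

Processes take values in $\mathbb{R}^n$, and identities between random vectors hold almost surely. A process is called stationary if its finite dimensional distributions are invariant under time shifts. For a symmetric matrix $A$, the notations $A>0$ and $A\geq0$ stand for positive definiteness and semidefiniteness. The Euclidean norm and its operator norm are both written $\Vert\cdot\Vert$.

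\subsection{Discrete time}
\label{sec:disc}

We write $\Delta_tG=G_t-G_{t-1}$, so that $G$ has stationary increments exactly when $\Delta G=(\Delta_tG)_{t\in\mathbb{Z}}$ is stationary.

\begin{defi}
\label{defi:GH}
Let $H>0$. The class $\mathcal{G}_H$ consists of the stationary increment processes $G=(G_t)_{t\in\mathbb{Z}}$ with $G_0=0$ for which $\sum_{k=l}^0e^{kH}\Delta_kG$ converges in probability to a finite random vector as $l\to-\infty$.
\end{defi}

The main theorem is the following. It involves no moment assumptions.

\begin{theorem}[\cite{Vou20}]
\label{theorem:main}
Fix $H>0$. A process $X=(X_t)_{t\in\mathbb{Z}}$ is stationary if and only if
\begin{equation}
\label{boundary}
e^{tH}X_t\inp0\quad\text{as }t\to-\infty
\end{equation}
and there is $G\in\mathcal{G}_H$ such that
\begin{equation}
\label{ar}
\Delta_tX=(e^{-H}-I)X_{t-1}+\Delta_tG,\quad t\in\mathbb{Z}.
\end{equation}
In this case $G$ is unique.
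\end{theorem}

We turn to estimation. For the rest of this subsection, $X$ is stationary, centred and square integrable, $G$ is its noise, and $\Theta=I-e^{-H}$. The eigenvalues of $\Theta$ lie in $(0,1)$, so $\Theta>0$. Put $\gamma(s)=\e X_sX_0^\top$, $r(s)=\e(\Delta_sG)(\Delta_0G)^\top$ and $v(s)=\e G_sG_s^\top$. For a fixed integer $t\geq1$, set
\begin{equation}
\label{coefficients}
\begin{gathered}
B=\sum_{k=1}^t\left(\gamma(k-1)-\gamma(k)^\top\right),\qquad C=\sum_{k,j=1}^t\gamma(k-j),\\
D=v(t)-2\gamma(0)+\gamma(t)+\gamma(t)^\top.
\end{gathered}
\end{equation}

\begin{theorem}[\cite{Vou20}]
\label{theorem:care}
The matrix $\Theta$ solves the CARE
\begin{equation}
\label{care}
B^\top\Theta+\Theta B-\Theta C\Theta+D=0.
\end{equation}
\end{theorem}

For any real $B$ and any $C,D>0$, an equation of the form \eqref{care} has exactly one positive semidefinite solution (see e.g. \cite{LR}). This classical fact is needed only to define the estimator.

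\begin{defi}
Assume that $v(t)$ is known, and let $\hat\gamma_T(s)$ be estimators of $\gamma(s)$ with $\hat\gamma_T(-s)=\hat\gamma_T(s)^\top$ for $0\leq s\leq t$. Substituting them into \eqref{coefficients} gives $\hat B_T$, $\hat C_T$ and $\hat D_T$. If $\hat C_T,\hat D_T>0$, let $\hat\Theta_T$ be the positive semidefinite solution of the CARE with these coefficients. If not, let $\hat\Theta_T=0$.
\end{defi}

\begin{theorem}[\cite{Vou20}]
\label{theorem:consistency}
If $C,D>0$ and $\hat\gamma_T(s)\inp\gamma(s)$ for $s=0,\dots,t$, then $\hat\Theta_T\inp\Theta$.
\end{theorem}

We state the limit theorem for tuples of matrices. Stacking their entries gives the vectorized form in \cite{Vou20}.

\begin{theorem}[\cite{Vou20}]
\label{theorem:limit}
Let $l(T)\to\infty$ be a rate function such that
\begin{equation*}
l(T)\left(\hat\gamma_T(s)-\gamma(s)\right)_{s=0}^t\inlaw Z=(Z_0,\dots,Z_t).
\end{equation*}
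\begin{itemize}
\item[(1)] We have $l(T)(\hat C_T-C,\hat B_T-B,\hat D_T-D)\inlaw L_1(Z)$, where $L_1(Z)$ is the triple
\begin{equation*}
\Big(tZ_0+\sum_{k=1}^{t-1}(t-k)(Z_k+Z_k^\top),\ \sum_{k=1}^t(Z_{k-1}-Z_k^\top),\ Z_t+Z_t^\top-2Z_0\Big).
\end{equation*}
\item[(2)] If $C,D>0$, then $l(T)(\hat\Theta_T-\Theta)\inlaw L_2(L_1(Z))$. Here, with $K=B-C\Theta$,
\begin{equation*}
L_2(\dot C,\dot B,\dot D)=\int_0^\infty e^{uK^\top}\big(\dot B^\top\Theta+\Theta\dot B-\Theta\dot C\Theta+\dot D\big)e^{uK}\,du.
\end{equation*}
The linear map $L_2$ is determined by $\Theta$, $t$ and $r$.
\end{itemize}
\end{theorem}

\subsection{Continuous time}
\label{sec:cont}

Here processes have continuous paths, and integrals are pathwise Riemann--Stieltjes integrals. A process $G$ has stationary increments if the law of $(G_{t+s}-G_s)_{t\in\mathbb{R}}$ does not depend on $s$.

\begin{defi}
Let $H>0$. The class $\mathcal{G}_H$ consists of the stationary increment processes $G=(G_t)_{t\in\mathbb{R}}$ with $G_0=0$ for which $\int_{-m}^0e^{uH}dG_u$ converges in probability to a finite random vector as $m\to\infty$.
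\end{defi}

\begin{theorem}[\cite{VVITT}, in the form stated in \cite{Vou20}]
\label{theorem:cont}
Fix $H>0$. A process $X=(X_t)_{t\in\mathbb{R}}$ is stationary if and only if there is $G\in\mathcal{G}_H$ such that
\begin{equation*}
X_0=\int_{-\infty}^0e^{uH}dG_u\qquad\text{and}\qquad dX_t=-HX_t\,dt+dG_t,\quad t\in\mathbb{R}.
\end{equation*}
In this case $G$ is unique.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We use two immediate consequences of the definition of stationarity. A finite moving average $\sum_jA_jY_{t-s_j}$ of a stationary process $Y$ is stationary, because shifting it amounts to shifting $Y$. A limit in probability, at each time, of stationary processes is stationary, because the finite dimensional distributions converge.

\subsection{Discrete time}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Equation \eqref{ar} says that $\Delta_tG=X_t-e^{-H}X_{t-1}$. Hence, for any $X$, it holds for exactly one process $G$ with $G_0=0$, which proves uniqueness. For this $G$ and $m\geq1$, telescoping gives
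\begin{equation}
\label{telescope}
S^m_t:=\sum_{k=1-m}^{0}e^{kH}\Delta_{t+k}G=X_t-e^{-mH}X_{t-m}.
\end{equation}

Let $X$ be stationary. Then so is its finite moving average $\Delta G$. Also \eqref{boundary} holds, since $e^{tH}X_t$ has the law of $e^{tH}X_0$ and $e^{tH}\to0$ as $t\to-\infty$. By \eqref{telescope}, $S^m_0\inp X_0$. Thus $G\in\mathcal{G}_H$.

Conversely, let $G\in\mathcal{G}_H$ and let \eqref{boundary} hold. Each $S^m$ is stationary, as a finite moving average of $\Delta G$. By \eqref{telescope}, $X_t-S^m_t=e^{-tH}e^{(t-m)H}X_{t-m}\inp0$ for every $t$. Thus $X$ is stationary.
\end{proof}

\begin{rem}
The only property of $H$ used above is that $e^{tH}\to0$ as $t\to-\infty$. Theorem \ref{theorem:main} therefore holds for every real matrix $H$ whose eigenvalues have positive real parts. Moreover, the converse does not use the convergence required in Definition \ref{defi:GH}.
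\end{rem}

The remainder of this subsection concerns estimation. The first computation is that of \cite{Vou20}.

\begin{proof}[Proof of Theorem \ref{theorem:care}]
Summing \eqref{ar} gives $G_t=U+\Theta V$, where $U=X_t-X_0$ and $V=X_0+\dots+X_{t-1}$. By \eqref{coefficients}, $\e UU^\top=v(t)-D$, $\e VU^\top=-B$ and $\e VV^\top=C$. Hence $v(t)=v(t)-D-B^\top\Theta-\Theta B+\Theta C\Theta$.
\end{proof}

The next lemma bounds the distance to the solution of a CARE by the residual. No smallness assumption is needed.

\begin{lemma}
\label{lemma:residual}
Let $F(A)=B^\top A+AB-ACA+D$, where $B$ is any real matrix and $C,D>0$. If $A\geq0$ and $F(A)=0$, then for every $P>0$,
\begin{equation*}
\Vert A-P\Vert\leq\Vert P\Vert\,\Vert P^{-1}\Vert^2\,\Vert C^{-1}\Vert\,\Vert F(P)\Vert.
\end{equation*}
\begin{proof}
Let $\lambda\geq0$ be an eigenvalue of $M=P^{-1/2}AP^{-1/2}$, so that $Ax=\lambda Px$ for some unit vector $x$. Put $b=x^\top PBx$, $c=x^\top PCPx>0$ and $d=x^\top Dx>0$. Then
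\begin{equation*}
0=x^\top F(A)x=2\lambda b-\lambda^2c+d.
\end{equation*}
In particular $\lambda>0$, and eliminating $b$ yields
\begin{equation*}
x^\top F(P)x=2b-c+d=(\lambda-1)(c+d/\lambda).
\end{equation*}
Hence $|\lambda-1|\leq\Vert F(P)\Vert/c\leq\Vert P^{-1}\Vert^2\Vert C^{-1}\Vert\Vert F(P)\Vert$. As $M$ is symmetric, the last expression also bounds $\Vert M-I\Vert$. Finally, $A-P=P^{1/2}(M-I)P^{1/2}$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theorem:consistency}]
Put $E_T=\hat\Theta_T-\Theta$. By \eqref{care}, the residual of $\Theta$ in the estimated CARE is
\begin{equation*}
R_T=(\hat B_T-B)^\top\Theta+\Theta(\hat B_T-B)-\Theta(\hat C_T-C)\Theta+(\hat D_T-D).
\end{equation*}
The estimated coefficients are consistent by \eqref{coefficients}. Thus $R_T\inp0$, and the event $\Omega_T=\{\hat C_T-C/2\geq0,\ \hat D_T>0\}$ has probability tending to one. On $\Omega_T$, Lemma \ref{lemma:residual} for the estimated CARE with $P=\Theta$ gives
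\begin{equation}
\label{bound}
\Vert E_T\Vert\leq2\Vert\Theta\Vert\,\Vert\Theta^{-1}\Vert^2\,\Vert C^{-1}\Vert\,\Vert R_T\Vert.
\end{equation}
Hence $E_T\inp0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:limit}]
By \eqref{coefficients}, the triple $W_T=(\hat C_T-C,\hat B_T-B,\hat D_T-D)$ is the image of $(\hat\gamma_T(s)-\gamma(s))_{s=0}^t$ under the linear map $L_1$. This gives (1).

For (2), note that $\hat\gamma_T$ is consistent because $l(T)\to\infty$, so the previous proof applies. By (1) and \eqref{bound}, $l(T)E_T$ is bounded in probability. Put $K_T=\hat B_T-\hat C_T\Theta$. On $\Omega_T$, the estimated CARE reads
\begin{equation*}
R_T+K_T^\top E_T+E_TK_T-E_T\hat C_TE_T=0.
\end{equation*}
Since $K_T\inp K$ and $\hat C_TE_T\inp0$, it follows that
\begin{equation}
\label{linear}
l(T)\left(R_T+K^\top E_T+E_TK\right)\inp0.
\end{equation}
By \eqref{care}, $K^\top\Theta+\Theta K=-(D+\Theta C\Theta)$ is negative definite. If $Kz=\mu z$ with $0\neq z\in\mathbb{C}^n$, this gives $2\,\mathrm{Re}(\mu)\,z^*\Theta z<0$. Thus $e^{uK}$ decays exponentially, and $J(A)=\int_0^\infty e^{uK^\top}Ae^{uK}du$ defines a linear map. Integrating the derivative of $e^{uK^\top}Ae^{uK}$ shows that $J(K^\top A+AK)=-A$. Applying $J$ to \eqref{linear}, we obtain $L_2(l(T)W_T)-l(T)E_T\inp0$. The asserted convergence follows from (1) and Slutsky's theorem.

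Finally, $S^m_s\to X_s$ in $L^2$ by \eqref{telescope}, so
\begin{equation*}
\gamma(s)=\sum_{i,j=0}^\infty(I-\Theta)^i\,r(s-i+j)\,(I-\Theta)^j.
\end{equation*}
Therefore $\Theta$, $t$ and $r$ determine $B$ and $C$, and hence $K$ and $L_2$.
\end{proof}

\subsection{Continuous time}

\begin{proof}[Proof of Theorem \ref{theorem:cont}]
For any $X$, the Langevin equation holds for exactly one $G$ with $G_0=0$, namely $G_t=X_t-X_0+H\int_0^tX_u\,du$. Since $e^{uH}dG_u=d(e^{uH}X_u)$, for real $m>0$ we have
\begin{equation}
\label{telescopecont}
S^m_t:=\int_{t-m}^te^{(u-t)H}dG_u=X_t-e^{-mH}X_{t-m}.
\end{equation}
In particular, $S^m_0\inp X_0$ if and only if \eqref{boundary} holds.

Let $X$ be stationary. Then \eqref{boundary} holds as in discrete time. Furthermore, the law of
\begin{equation*}
(G_{t+s}-G_s)_{t\in\mathbb{R}}=\Big(X_{t+s}-X_s+H\int_0^tX_{u+s}\,du\Big)_{t\in\mathbb{R}}
\end{equation*}
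does not depend on $s$, as one sees by passing to the limit in Riemann sums. Thus $G\in\mathcal{G}_H$ and the initial condition holds.

Conversely, let $G\in\mathcal{G}_H$ and let the initial condition hold. Then \eqref{boundary} holds, so $S^m_t\inp X_t$ for every $t$ by \eqref{telescopecont}. The Riemann--Stieltjes sums for $S^m$ with step $\delta=m/N$ are finite moving averages of the stationary process $(G_t-G_{t-\delta})_{t\in\mathbb{R}}$. Letting $N\to\infty$ shows that $S^m$ is stationary, and letting $m\to\infty$ shows that $X$ is stationary.
\end{proof}

\end{document}
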